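\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Probability signatures of independent lifetimes: Universality and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability signatures of all systems that can be assembled from $n$ given components are encoded in a table of $3^n$ numbers, the relative quality functions of all subsets of the components. We ask which tables come from independent absolutely continuous lifetimes. We prove that every compact semialgebraic set is an affine section of the set of these tables. For a projection of the solution set, in a cube, of a quadratic system of size $N$, only $O(\log N)$ components are needed. It follows that recognizing the tables of independent lifetimes is complete for the existential theory of the reals, even though the whole table is given as input. The same holds for independent random utility models with complete choice data.
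\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that $n$ components with lifetimes $X_1,\ldots,X_n$ are available and that a semicoherent system is assembled from those in a set $C\subseteq[n]=\{1,\ldots,n\}$. Its structure function is a nondecreasing map $\phi\colon 2^C\to\{0,1\}$ with $\phi(\varnothing)=0$ and $\phi(C)=1$. Throughout, the joint distribution of the lifetimes is absolutely continuous.

The \emph{probability signature} of the system lists the probabilities $p_k$ that it fails at the $k$th failure in $C$. It goes back to Samaniego \cite{Sam} for i.i.d.\ lifetimes. Marichal and Mathonet \cite{MM} proved that, in general,
\begin{equation}\label{eq:MM}
p_k=\sum_{|S|=|C|-k+1}q_C(S)\,\phi(S)-\sum_{|S|=|C|-k}q_C(S)\,\phi(S),
\end{equation}
where $q_C$ is the \emph{relative quality function} of the components in $C$:
$$
q_C(S)=\Pr\Big(\max_{i\in C\setminus S}X_i<\min_{j\in S}X_j\Big),\qquad q_C(\varnothing)=q_C(C)=1.
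$$
We call $\bq=(q_C(S))_{S\subseteq C\subseteq[n]}\in\R^{3^n}$ the \emph{quality table} of the lifetimes. By (\ref{eq:MM}) it determines all probability signatures, and it can be recovered from those of series systems. We denote by $\cI_n$ the set of quality tables of \emph{independent} lifetimes. To describe $\cI_n$ is therefore to say exactly what independence implies about signatures.

The analogous question has a simple answer for a smaller class and for a larger one. For independent Weibull lifetimes with a common shape parameter, explicit necessary and sufficient conditions are given in \cite[Remark 3(a)]{MM}. For arbitrary lifetimes, the table is a linear function of the numbers $q_C(\{j\})$, and Falmagne \cite{Fal} characterized these by the linear inequalities of Block and Marschak \cite{BM}. Both criteria can be checked in time polynomial in the size of the table.

For independent lifetimes, \cite[\S2]{MM} expresses each entry as a one-dimensional integral but gives no criterion. Necessary conditions and special cases have been studied in random utility theory \cite{Joe,ST,Suck}. More recent work concerns the \emph{order distribution}, that is, the $n!$ probabilities $\Pr(X_{\sigma(1)}<\cdots<X_{\sigma(n)})$. Babson et al.\ \cite{Bab} showed that the order distributions of independent variables form a semialgebraic set and have finitely supported realizations. Turvey \cite{Tur} found the dimension of this set and asked about the complexity of constructing realizations.

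We show that describing $\cI_n$ is as hard as solving arbitrary polynomial equations over the reals. Take a quadratic system with at most $N$ unknowns and $N$ terms, and project its solution set in $[-1,1]^r$ onto some of the coordinates. The resulting set is an affine section of $\cI_n$ with $n=O(\log N)$, and the remaining coordinates of a solution can be read from the order distribution (Theorem~\ref{thm:main}). In particular, every compact semialgebraic set is an affine section of some $\cI_n$ (Corollary~\ref{cor:sections}). Since $n$ is logarithmic, the table has polynomial size. We deduce that membership in $\cI_n$ is complete for the existential theory of the reals (Theorem~\ref{thm:etr}), and that rational tables can force any real algebraic number into the order distribution (Corollary~\ref{cor:alg}). The model for statements of this kind is Mn\"ev's universality theorem \cite{Mne}.

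The difficulty is that a complete table leaves no entry free to serve as an unknown. Exponentially many unknowns, relative to $n$, must be constrained by the table without being revealed by it. The main tool is Proposition~\ref{prop:sum}. With logarithmically many extra components, it cuts time into many periods and prescribes only the \emph{sum} of their contributions.

We write $x_A=\prod_{i\in A}x_i$ and call the linear combinations of these monomials \emph{multilinear}. For points of $\R^k$, the relations $P\leqslant P'$ and $P<P'$ are required to hold in every coordinate. A \emph{box} $[P,P']$ is the set of $x$ with $P\leqslant x\leqslant P'$, and it is \emph{nondegenerate} if $P<P'$. For boxes, $B<B'$ means that the upper corner of $B$ is $<$ the lower corner of $B'$.

\section{Lifetimes and monotone paths}

A \emph{path} in $\R^k$ is the image $\Gamma$ of a compact interval under a continuous map with nondecreasing coordinates. It goes \emph{across} $[P,P']$ if it starts at $P$ and ends at $P'$. Let $\Omega_k$ be the space spanned by the forms $x_A\dd x_j$ with $j\notin A$. This space is invariant under translations and rescalings of the coordinates. Its closed forms are exactly the forms $\mathrm{d}f$ with $f$ multilinear.

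A path defines a functional $[\Gamma]\in\Omega_k^*$ by $[\Gamma](\omega)=\int_\Gamma\omega$. If $\Gamma$ goes across $B=[P,P']$, then $[\Gamma]$ lies in the affine space
$$
\cA(B)=\{T\in\Omega_k^*: T(\mathrm{d}f)=f(P')-f(P)\text{ for all multilinear }f\}.
$$
The direction of this space is $\cC_k$, the annihilator of the closed forms. The norm of a functional is the largest absolute value that it takes on the forms $x_A\dd x_j$.

Fix a nondegenerate box $B\subset\R^n$. Independent lifetimes with c.d.f.'s $F_i$ \emph{define} a path across $B$, obtained from $t\mapsto(F_1(t),\ldots,F_n(t))$, $t\in[0,\infty]$, by rescaling the unit cube to $B$. For pairwise comparisons, a similar point of view is used in \cite{AV}.

\begin{lemma}\label{lem:dict}
Every path across $B$ is defined by some independent lifetimes. There is an injective affine map $Q\colon\cA(B)\to\R^{3^n}$ such that independent lifetimes defining $\Gamma$ have quality table $Q([\Gamma])$.
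\end{lemma}

\begin{proof}
We may assume that $B=[0,1]^n$. When a path is parametrized by $t=\sum_i x_i$, its coordinates are Lipschitz, so they are absolutely continuous c.d.f.'s. Let the entry $(C,S)$ of $Q(T)$ be $1$ if $S=\varnothing$, and
$$
T\Big(\sum_{j\in S}x_{C\setminus S}\prod_{i\in S\setminus\{j\}}(1-x_i)\dd x_j\Big)
$$
otherwise. For $T=[\Gamma]$ this is the integral formula for $q_C(S)$ of \cite[\S2]{MM}, obtained by conditioning on the first failure in $S$. The entries with $|S|=1$ are the numbers $T(x_A\dd x_j)$, so $Q$ is injective.
\end{proof}

The next lemma describes the freedom left by the endpoints of a path. For a possibly degenerate box $B\subset\R^k$, let $\cC(B)\subseteq\cC_k$ be the annihilator of the forms whose restriction to the affine hull of $B$ is closed. Thus $\cC(B)=\cC_k$ if $B$ is nondegenerate.

\begin{lemma}\label{lem:free}
Let $B\subset\R^k$ be a rational box of dimension at least $2$. There are polygonal paths $\Gamma_B(t)$ across $B$, for $t\in[-1,1]^J$, and a surjective linear map $\Lambda_B\colon\R^J\to\cC(B)$ such that
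$$
[\Gamma_B(t)]=[\Gamma_B(0)]+\Lambda_B(t).
$$
Both $\Gamma_B(0)$ and $\Lambda_B$ are rational and computable in time polynomial in $2^k$ and the bit size of $B$.
\end{lemma}

\begin{proof}
After dropping the constant coordinates and rescaling, we have $B=[0,1]^e$. Put $J=2^e\binom e2$ and, for $0\leqslant v\leqslant J$, put
$$
P_v=(\tau,\tau^2,\tau^4,\ldots,\tau^{2^{e-1}}),\qquad \tau=v/J.
$$
On this curve the multilinear monomials become $1,\tau,\ldots,\tau^{2^e-1}$. Hence a multilinear polynomial vanishing at $2^e$ of the points $P_v$ is zero.

Assign each pair $i<j$ to $2^e$ of the indices $v<J$, one pair to each index. If $v$ carries the pair $(i,j)$ and $\Delta=P_{v+1}-P_v$, go from $P_v$ to $P_{v+1}$ as follows. Increase $x_i$ by $(1+t_v)\Delta_i/2$, then $x_j$ by $\Delta_j$, then $x_i$ by $(1-t_v)\Delta_i/2$, and finish along a straight segment.

For $\omega=\sum_l\omega_l\dd x_l\in\Omega_e$, the polynomial $\partial_i\omega_j-\partial_j\omega_i$ is multilinear and involves neither $x_i$ nor $x_j$. By Green's formula, the integral of $\omega$ is affine in $t$, and the coefficient of $t_v$ is
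$$
\tfrac12\Delta_i\Delta_j\,(\partial_i\omega_j-\partial_j\omega_i)(P_v).
$$
These coefficients all vanish if and only if $\omega$ is closed. By duality, the image of the linear part is $\cC(B)$.
\end{proof}

Call a continuous function on a path $\Gamma$ \emph{axial} if it is affine on every segment of $\Gamma$ parallel to a coordinate axis. The main example is the primitive $G_\omega(x)$, the integral of $\omega\in\Omega_k$ along $\Gamma$ from its initial point to $x$.

\begin{lemma}\label{lem:moments}
Let $\nu$ be a probability measure on a path $\Gamma\subset\R^k$, and let $\Phi$ be axial.
\begin{enumerate}
\item[(a)] Suppose that $\int f\dd\nu=f(P)$ for all multilinear $f$. Then $\nu$ is carried by a possibly trivial segment of $\Gamma$ that is parallel to an axis and contains $P$. Moreover, $\int\Phi\dd\nu=\Phi(P)$.
\item[(b)] Suppose that $k\geqslant4$, that $P<P'$, and that $\int f\dd\nu=\frac12(f(P)+f(P'))$ for all multilinear $f$. Then $P,P'\in\Gamma$ and $\int\Phi\dd\nu=\frac12(\Phi(P)+\Phi(P'))$.
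\end{enumerate}
\end{lemma}

\begin{proof}
As in Chebyshev's inequality for monotone functions, we use that
\begin{equation}\label{eq:cheb}
(x_i-x_i')(x_j-x_j')\geqslant0\qquad(x,x'\in\Gamma).
\end{equation}

(a) For $i\neq j$, the left-hand side of (\ref{eq:cheb}) has integral zero under $\nu\otimes\nu$, so it vanishes on the support. Hence the least and greatest points of the support of $\nu$ differ in at most one coordinate. The part of $\Gamma$ between them is a segment. It contains the barycenter $P$ of $\nu$, and $\Phi$ is affine on it.

(b) We may assume that $P=\mathbf0$ and $P'=\mathbf1$. Let $i,j,l,m$ be distinct. Prolong $\Gamma$ at both ends by half-lines parallel to $\mathbf1$, and choose on the prolonged curve a point $V$ with $\min(V_l,V_m)=1$. For $U\in\Gamma$, the polynomial
$$
(x_i-U_i)(x_j-U_j)(x_l-V_l)(x_m-V_m)
$$
is nonnegative on $\Gamma$, and its integral is $\frac12U_iU_jV_lV_m$. Thus $U_iU_j\geqslant0$. The symmetry $x\mapsto\mathbf1-x$ gives $(1-U_i)(1-U_j)\geqslant0$.

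It follows that $x_ix_j(1-x_l)(1-x_m)$ is nonnegative on $\Gamma$. Its integral is zero, so it vanishes at every point $x$ of the support. The sets $\{i:x_i\neq0\}$ and $\{i:x_i\neq1\}$ cover $[k]$. If both had at least two elements, they would contain disjoint pairs, since $k\geqslant4$. Therefore the support lies in $E_0\cup E_1$, where $E_0$ and $E_1$ are the unions of the lines parallel to the axes through $\mathbf0$ and $\mathbf1$, respectively. These two sets are disjoint.

Let $\nu_0$ and $\nu_1$ be the corresponding restrictions of $\nu$. The polynomials $x_i\prod_{j\neq i}(1-x_j)$ and $\prod_j(1-x_j)$ vanish on $E_1$. On $E_0$ they equal $x_i$ and $1-\sum_jx_j$. Integrating them shows that $2\nu_0$ is a probability measure with barycenter $\mathbf0$. Multilinear monomials of degree at least $2$ vanish on $E_0$, so (a) applies to $2\nu_0$. By symmetry it also applies to $2\nu_1$, with the point $\mathbf1$.
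\end{proof}

\section{Tables that prescribe only a sum}

We begin with an exponentially long path that is determined by its integrals. Let $\Sigma_2\subset\R^2$ start at the origin and make a unit step in direction $1$, then one in direction $2$. Let $\Sigma_{m+1}\subset\R^{m+1}$ consist of $\Sigma_m$, a unit step in direction $m+1$, and a translate of $\Sigma_m$. This is the doubling rule of Zimin words. The path $\Sigma_m$ has $3\cdot2^{m-2}-1$ steps.

\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item[(a)] A path $\Gamma$ with the same endpoints as $\Sigma_m$ and with $[\Gamma]=[\Sigma_m]$ is equal to $\Sigma_m$.
\item[(b)] Every function on the vertices of $\Sigma_m$ is the restriction of a multilinear polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $m=2$, every $U\in\Gamma$ satisfies $U_2(1-U_1)\leqslant\int_\Gamma x_2\dd x_1=0$, which gives the claim.

Assume the claim for $m$, and let $E$ be the endpoint of $\Sigma_m$. Let $\Gamma$ have the endpoints and integrals of $\Sigma_{m+1}$. Let $\Gamma'$ be its projection to $\R^m$, and let $\nu$ be the image on $\Gamma'$ of the measure $\mathrm{d}x_{m+1}$. Then $\int f\dd\nu=f(E)$ for multilinear $f$. By Lemma~\ref{lem:moments}(a) and integration by parts, $E\in\Gamma'$ and
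$$
G_\omega(E)=\int G_\omega\dd\nu=\int_\Gamma(1-x_{m+1})\,\omega=\int_{\Sigma_m}\omega\qquad(\omega\in\Omega_m).
$$
So the part of $\Gamma'$ before $E$ has the integrals of $\Sigma_m$. By subtraction, the part after $E$ has those of $E+\Sigma_m$. The induction hypothesis gives $\Gamma'=\Sigma_m\cup(E+\Sigma_m)$.

This path reaches $E$ in direction $2$ and leaves it in direction $1$. The barycenter $E$ is thus an endpoint of the segment carrying $\nu$, so $\nu$ is concentrated at $E$. Hence $\Gamma=\Sigma_{m+1}$.

(b) The vertices of $\Sigma_2$ are affinely independent. For the induction step, interpolate by $f_0$ and $f_1$ on the two copies of $\Sigma_m$ and take $(1-x_{m+1})f_0+x_{m+1}f_1$.
\end{proof}

\begin{proposition}\label{prop:sum}
Let $k\geqslant4$ and $M\geqslant2$. Let $B_1<\cdots<B_M$ be rational boxes in $\R^k$, and let $\Gamma_g^0$ be a rational polygonal path across $B_g$. Put $n=k+\lceil\log_2M\rceil+2$. In time polynomial in $2^k$ and the bit size of these data, one can compute a nondegenerate box $B\subset\R^n$, a number $\rho>0$, and an injective affine map $T\colon\cC_k\to\cA(B)$, all rational, with the following properties.
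\begin{enumerate}
\item[(a)] If a path $\Gamma^*$ across $B$ satisfies $[\Gamma^*]=T(\xi)$, then its projection to $\R^k$ contains a path $\Gamma_g$ across each $B_g$, and
\begin{equation}\label{eq:sum}
\sum_{g=1}^M\big([\Gamma_g]-[\Gamma_g^0]\big)=\xi.
\end{equation}
\item[(b)] Any paths $\Gamma_g$ across the boxes $B_g$ that satisfy (\ref{eq:sum}) and $\sum_g\|[\Gamma_g]-[\Gamma_g^0]\|\leqslant\rho$ arise in this way.
\item[(c)] In (a), let $1<g<M$ and let $i,j\in[k]$ be distinct. Then $\int_{\Gamma_g}x_i\dd x_j$ is an affine function of the order distribution of any independent lifetimes defining $\Gamma^*$. Its coefficients are rational and depend on neither $\xi$ nor $\Gamma^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Write $B_g=[P_g^-,P_g^+]$. For $g<M$, let $W_g$ be the midpoint of $P_g^+$ and $P_{g+1}^-$. The boxes $D_g=[P_g^+,W_g]$ and $D_g'=[W_g,P_{g+1}^-]$ are nondegenerate. By computing right inverses of the maps in Lemma~\ref{lem:free}, we find $\rho>0$ such that, for each of these boxes $D$, every element of $\cC_k$ of norm at most $2\rho$ equals $\Lambda_D(t)$ for some $t\in[-1,1]^J$. Let $\Gamma^0\subset\R^k$ be the concatenation of the paths $\Gamma_g^0$, $\Gamma_{D_g}(0)$ and $\Gamma_{D_g'}(0)$.

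Put $m=n-k$, so that $\Sigma_m$ has at least $2(M-1)$ steps. We label the last $2(M-1)$ of them, in order, by the pairs
$$
(P_1^+,W_1),\ (W_1,P_2^-),\ (P_2^+,W_2),\ \ldots,\ (W_{M-1},P_M^-).
$$
Any path $\Gamma$ from $P_1^-$ to $P_M^+$ through all these points has a \emph{lift} to $\R^k\times\R^m$, in which the last $m$ coordinates $s_1,\ldots,s_m$ follow $\Sigma_m$. The unlabeled steps are made while $x$ rests at $P_1^-$. For the step labeled $(P,P')$, the first half is made while $x$ rests at $P$, and the second half while $x$ rests at $P'$. All lifts go across the same nondegenerate box $B$.

Let $T^0$ be the functional of the lift of $\Gamma^0$, and let $E$ be the endpoint of $\Sigma_m$. The space $\Omega_n$ is the direct sum of the span of the forms $\beta(s)\omega$ and the span of the forms $f(x)\eta$. Here $\beta$ and $f$ are multilinear, $\omega\in\Omega_k$ is a form in $x$, and $\eta\in\Omega_m$ is a form in $s$. Define
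$$
T(\xi)(\beta\omega)=T^0(\beta\omega)+\beta(E)\,\xi(\omega),\qquad T(\xi)(f\eta)=T^0(f\eta).
$$
This map is injective. It takes values in $\cA(B)$ because $\xi(\mathrm{d}f)=0$. All these computations are rational linear algebra in dimension polynomial in $2^k$ and $M$.

For each step of $\Sigma_m$, Lemma~\ref{lem:clock}(b) gives a rational multilinear polynomial $H(s)$ equal to $0$ at the vertices before the step and to $1$ at those after it. Along $\Sigma_m$, it increases linearly on that step and is constant elsewhere.

\emph{Proof of (a).} By Lemma~\ref{lem:clock}(a), the projection of $\Gamma^*$ to $\R^m$ is $\Sigma_m$. Let $\Gamma$ be its projection to $\R^k$. Fix a step with label $(P,P')$ and polynomial $H$, and let $\nu$ be the image on $\Gamma$ of the probability measure $\mathrm{d}H$. For multilinear $f$ we have
$$
\int f\dd\nu=T(\xi)(f\dd H)=T^0(f\dd H)=\tfrac12\big(f(P)+f(P')\big).
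$$
By Lemma~\ref{lem:moments}(b), $\Gamma$ contains $P$ and $P'$, and
\begin{equation}\label{eq:avg}
\int_{\Gamma^*}\Phi\dd H=\tfrac12\big(\Phi(P)+\Phi(P')\big)
\end{equation}
for every axial function $\Phi$ on $\Gamma$. In particular, $\Gamma$ contains a path $\Gamma_g$ across each $B_g$. Taking $\Phi=G_\omega$, integrating by parts and using $H(E)=1$, we get
$$
\tfrac12\big(G_\omega(P)+G_\omega(P')\big)=T(\xi)\big((1-H)\omega\big)=T^0\big((1-H)\omega\big).
$$
These averages are therefore the same for $\Gamma$ as for $\Gamma^0$. Subtracting the two that involve $W_g$, we see that $G_\omega(P_{g+1}^-)-G_\omega(P_g^+)$ is the same for $\Gamma$ as for $\Gamma^0$. Since $[\Gamma]-[\Gamma^0]=\xi$, equation (\ref{eq:sum}) follows.

\emph{Proof of (b).} Put $\sigma_g=\sum_{h\leqslant g}([\Gamma_h]-[\Gamma_h^0])\in\cC_k$, so that $\|\sigma_g\|\leqslant\rho$. Join the paths $\Gamma_g$ by paths across $D_g$ and $D_g'$ whose functionals differ from those used in $\Gamma^0$ by $-2\sigma_g$ and $2\sigma_g$, respectively. The resulting path $\Gamma$ satisfies $[\Gamma]=[\Gamma^0]+\xi$.

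When $\Gamma^0$ is replaced by $\Gamma$, the values of $G_\omega$ at $P_g^+$, $W_g$ and $P_{g+1}^-$ change by $\sigma_g(\omega)$, $-\sigma_g(\omega)$ and $\sigma_g(\omega)$. Hence the integral of $(1-H)\omega$ along the lift is unchanged for each labeled step. For an unlabeled step it is zero in both cases.

On $\Sigma_m$, every multilinear $\beta$ equals $\beta(E)$ plus a linear combination of the functions $1-H$. Indeed, this can be arranged at the vertices, and both sides are affine on the steps. So the integral of $\beta\omega$ changes by $\beta(E)\xi(\omega)$. The integral of $f\eta$ does not change, since $s$ moves at the same points $x$ as before. Thus the lift of $\Gamma$ has functional $T(\xi)$.

\emph{Proof of (c).} Let $\omega=x_i\dd x_j$ and choose $l\in[k]\setminus\{i,j\}$. Each of the two points $P=P_g^\pm$ shares a label with a midpoint $W$. The function $\Phi=(x_l-W_l)G_\omega$ is axial, since $G_\omega$ is constant on segments in direction $l$. By (\ref{eq:avg}),
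$$
G_\omega(P)=\frac{2}{P_l-W_l}\int_{\Gamma^*}(x_l-W_l)\,G_\omega\dd H.
$$
At time $t$, the value of $G_\omega$ is a rational linear combination of $\Pr(X_j\leqslant t)$ and $\Pr(X_i<X_j\leqslant t)$. The form $(x_l-W_l)\dd H$ is a rational linear combination of forms $\prod_{e\in A}F_e\dd F_h$, where $h\notin A$ and $A\cup\{h\}$ avoids $i$ and $j$. By independence, the integral is a fixed rational linear combination of probabilities of the events
$$
\Big\{X_j<X_h,\ \max_{e\in A}X_e<X_h\Big\}\quad\text{and}\quad\Big\{X_i<X_j<X_h,\ \max_{e\in A}X_e<X_h\Big\}.
$$
These events depend only on the order of the lifetimes. Finally, $\int_{\Gamma_g}\omega=G_\omega(P_g^+)-G_\omega(P_g^-)$.
\end{proof}

\section{Universality}

In this section we fix a system of real polynomial equations of degree at most $2$ in $r$ unknowns. Let $N\geqslant2$ bound both $r$ and the total number of terms, and let $V$ be the set of solutions in $[-1,1]^r$. We also fix $0\leqslant d\leqslant r$ and put
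$$
V_\theta=\{v\in V:(v_1,\ldots,v_d)=\theta\}\qquad(\theta\in\R^d).
$$
Our aim is to rewrite the condition $v\in V_\theta$ in the form (\ref{eq:sum}). The first step is a standard decomposition into elementary operations.

\begin{lemma}\label{lem:normal}
There is a list of $O(N)$ constraints in $O(N)$ unknowns $x_i$, each of the form
\begin{equation}\label{eq:constraints}
x_{i_1}-x_{i_2}-x_{i_3}=b\qquad\text{or}\qquad x_{i_3}+x_{i_1}x_{i_2}\geqslant0,
\end{equation}
with the following property. For every $\delta\in(0,1)$, without changing the index triples, one can choose a rational $\varepsilon>0$ and right-hand sides $b$, which together depend affinely and injectively on $\theta$, so that:
\begin{enumerate}
\item[(a)] every real solution satisfies $(x_1,\ldots,x_r)/\varepsilon\in V_\theta$;
\item[(b)] every point of $V_\theta$ is obtained in this way from a solution with all $|x_i|\leqslant\delta$ and with equality in all the inequalities.
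\end{enumerate}
\end{lemma}

\begin{proof}
The constraint $x_i-x_i-x_i=0$ provides a zero. With it, the linear constraints express assignments $x_i=b$, sums and changes of sign. The equation $x''=xx'$ is expressed by the two inequalities $(-x'')+xx'\geqslant0$ and $x''+(-x)x'\geqslant0$.

Add to the system the equations $v_j^2+v_{r+j}^2=1$ for $j\leqslant r$, and put $v_0=1$. Each equation then reads $\sum\alpha_{jl}v_jv_l=0$. Introduce unknowns for the numbers $\varepsilon v_j$, $\varepsilon\alpha_{jl}$, $\varepsilon^2v_jv_l$ and $\varepsilon^3\alpha_{jl}v_jv_l$ that occur, and for the partial sums of each equation. Relate them by the corresponding sums and products. Assign their values to $\varepsilon v_0$ and to the $\varepsilon\alpha_{jl}$, assign $\varepsilon\theta_j$ to $\varepsilon v_j$ for $1\leqslant j\leqslant d$, and assign $0$ to each complete sum. It suffices to take $\varepsilon\leqslant\delta/(1+\sum|\alpha|)$, where the sum runs over all coefficients.
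\end{proof}

Next we arrange these constraints on a discrete cube of logarithmic dimension. Let $\circ$ be an index that belongs to no unknown. A \emph{test} is either one of the constraints (\ref{eq:constraints}), or one of the triples $(i,i,\circ)$ and $(i,\circ,i)$, where $x_i$ is an unknown. We count these additional triples as linear tests with right-hand side $0$.

Encode the indices by distinct words in $\{0,1\}^\mu$, and do the same for the tests, with $\mu=O(\log N)$. Put $L=4\mu+2$. An \emph{address} is a word
$$
a=(a_1,a_2,\tau,j_1,j_2,j_3)\in\{0,1\}^L,
$$
where $a_1,a_2$ are bits and the other four blocks have length $\mu$. A linear test $\tau$ with triple $(i_1,i_2,i_3)$ \emph{uses} the address $(1,1,\tau,i_1,i_2,i_3)$. An inequality test uses the four addresses $(a_1,a_2,\tau,i_1,i_2,i_3)$. Let $\bb=(b_a)$ be the array that holds the right-hand side of each linear test at its address and is zero elsewhere.

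We single out some subcubes of $\{0,1\}^L$, called \emph{cells}. The \emph{scalar cells} are the singletons of the unused addresses and, for each unknown $x_i$, the three subcubes
$$
R_i^1=\{a_1=1,\ j_1=i\},\quad R_i^2=\{a_2=1,\ j_2=i\},\quad R_i^3=\{a_1=a_2=1,\ j_3=i\}.
$$
A \emph{matrix cell} consists of the four addresses used by an inequality test. A \emph{configuration} assigns a real number $h_R$ to each scalar cell, and a $2\times2$ matrix $Z_R$ with $\det Z_R\geqslant0$ to each matrix cell. Its \emph{sum} is the array
$$
a\longmapsto\sum_{\text{scalar }R\ni a}h_R+\sum_{\text{matrix }R\ni a}\big(Z_R(a_1,a_2)-1\big).
$$

\begin{lemma}\label{lem:config}
\begin{enumerate}
\item[(a)] If a configuration has sum $\bb$, then the numbers $x_i=h_{R_i^1}$ satisfy the constraints (\ref{eq:constraints}).
\item[(b)] Every solution as in Lemma~\ref{lem:normal}(b) comes from a configuration with sum $\bb$ in which $|h_R|\leqslant3\delta$ and the matrix of the test $(i_1,i_2,i_3)$ is
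\begin{equation}\label{eq:rankone}
Z(a_1,a_2)=(1-x_{i_1})^{a_1}(1+x_{i_2})^{a_2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The additional tests say that $h_{R_i^2}=h_{R_i^3}=-x_i$. The equation at the address of a linear constraint is then that constraint. The four equations of an inequality test say that
$$
Z=\begin{pmatrix}1&1+x_{i_2}\\ 1-x_{i_1}&1-x_{i_1}+x_{i_2}+x_{i_3}\end{pmatrix}.
$$
This matrix has determinant $x_{i_3}+x_{i_1}x_{i_2}$, and it equals (\ref{eq:rankone}) when the determinant is zero. The equation at an unused address only determines the number assigned to its singleton, as a sum of at most three terms $\pm x_i$.
\end{proof}

We now represent the cells by boxes. The subcubes are not ordered, whereas the boxes must be. We therefore encode each address bit by a function of two coordinates that can go up or down along a path. Let $k=2L+2$, and name the coordinates of $\R^k$ as $c,z,y_1,y_1',\ldots,y_L,y_L'$. Put
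$$
u_l=\frac{y_l-y_l'}{y_l(y_l'-1)},\qquad w=z\prod_{l=1}^Ly_l(y_l'-1),\qquad f_a=w\prod_{l=1}^Lu_l^{a_l}(1-u_l)^{1-a_l},
$$
where $a_l$ is the $l$th bit of the address $a$. The polynomials $y-y'$ and $y(y'-1)$ form a basis of the multilinear polynomials in $(y,y')$ that vanish at $(0,0)$ and $(1,1)$. Taking tensor products, we see that the $f_a$ form a basis of the multilinear polynomials in $(z,y,y')$ that vanish on all the subspaces
\begin{equation}\label{eq:subspaces}
\{z=0\},\qquad\{y_l=y_l'=0\},\qquad\{y_l=y_l'=1\}\qquad(l\in[L]).
\end{equation}

For $g\geqslant1$ and $u\in[0,1]$, put
$$
\psi_g(u)=\frac1{1-4^g(1+u)}.
$$
This function is negative and increasing, and $\psi_g(1)<\psi_{g+1}(0)$. If $y_l=\psi_g(u)$ and $y_l'=\psi_g(0)$, then $u_l=u$ and $y_l(y_l'-1)>0$.

The boxes $B_1,\ldots,B_M$ come in the following order: one \emph{auxiliary} box on which $z=0$; one box for each cell; two auxiliary boxes on which $c$ is constant; and, for each $l\in[L]$, two auxiliary boxes with consecutive indices $g_l$ and $g_l+1$. Their sides are as follows.
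\begin{enumerate}
\item[(i)] For $g>1$, the $z$-side of $B_g$ is $[2g,2g+1]$.
\item[(ii)] For an auxiliary box $B_g$, the sides in $y_l$ and $y_l'$ are both $[\psi_g(0),\psi_g(1)]$ if $g<g_l$, both $\{0\}$ if $g=g_l$, both $\{1\}$ if $g=g_l+1$, and both $[2g,2g+1]$ if $g>g_l+1$.
\item[(iii)] Let $B_g$ belong to the cell $R$. Let $u_l^0$ be the value of the $l$th bit if it is constant on $R$, and $1/2$ otherwise. On $B_g$ we fix $y_l'=\psi_g(0)$ and $y_l=\psi_g(u_l^0)$, except that for a matrix cell the sides in $y_1$ and $y_2$ are $[\psi_g(0),\psi_g(1)]$. Let $p_g^0$ be the point $(z,y,y')$ with $z=2g+\frac12$, $y_l=\psi_g(u_l^0)$ and $y_l'=\psi_g(0)$, and put $\kappa_g=|R|/w(p_g^0)>0$.
\item[(iv)] The $c$-sides are successive intervals separated by gaps of length $1$. Their length is $\kappa_g$ for a cell, $0$ for the two boxes on which $c$ is constant, and $1$ otherwise.
\end{enumerate}
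Then $B_1<\cdots<B_M$. The number $M$ and the bit sizes of the boxes are polynomial in $N$. The boxes depend on neither $\delta$ nor $\theta$.

For an auxiliary box we put $\Gamma_g^0=\Gamma_{B_g}(0)$. For the box of a cell and a point $p$ of its projection to the coordinates $(z,y,y')$, let $\Gamma_g(p)$ consist of three segments. The first goes from the lower corner to $p$ with $c$ fixed, the second increases $c$ by $\kappa_g$, and the third goes to the upper corner. We put $\Gamma_g^0=\Gamma_g(p_g^0)$. Then
\begin{equation}\label{eq:nominal}
\int_{\Gamma_g(p)}f_a\dd c=\kappa_gf_a(p),\qquad\int_{\Gamma_g^0}f_a\dd c=\begin{cases}1&\text{if }a\in R,\\0&\text{otherwise.}\end{cases}
\end{equation}

The auxiliary boxes serve to absorb all integrals except those of the forms $f_a\dd c$.

\begin{lemma}\label{lem:aux}
The linear map $\xi\mapsto(\xi(f_a\dd c))_a$ sends $\cC_k$ onto the space of all arrays. Its kernel is the sum of the spaces $\cC(B_g)$ over the auxiliary boxes.
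\end{lemma}

\begin{proof}
If $\sum_a\lambda_af_a\dd c$ is closed, then $\sum_a\lambda_af_a$ is constant, and hence zero. So the forms $f_a\dd c$ are independent modulo closed forms, which proves surjectivity.

By duality, it remains to show that $\omega\in\Omega_k$ is closed on the affine hull of every auxiliary box if and only if it is a closed form plus a combination of the $f_a\dd c$. The forms $f_a\dd c$ vanish on these hulls, so one implication is clear.

For the other, write $\omega=\omega_0+c\,\omega_1+f\dd c$, where $\omega_0$, $\omega_1$ and $f$ do not involve $c$. Since $\omega$ is closed on two distinct hyperplanes on which $c$ is constant, we have $\omega_0=\mathrm{d}\varphi_0$ and $\omega_1=\mathrm{d}\varphi_1$ with $\varphi_0,\varphi_1$ multilinear. Thus
$$
\omega=\mathrm{d}(\varphi_0+c\,\varphi_1)+(f-\varphi_1)\dd c.
$$
The hulls of the remaining auxiliary boxes are the subspaces (\ref{eq:subspaces}), with $c$ free. So $f-\varphi_1$ is constant on each of them. They all meet $\{z=0\}$, so the constants are equal. Hence $f-\varphi_1$ is a constant plus a combination of the $f_a$.
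\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $V$ be the solution set in $[-1,1]^r$ of a system of equations of degree at most $2$ with at most $N$ unknowns and $N$ terms, and let $0\leqslant d\leqslant r$. There exist $n=O(\log N)$, an injective affine map $\bq\colon\R^d\to\R^{3^n}$, and a rational affine map $\pi\colon\R^{n!}\to\R^r$ with the following property. For every $\theta\in\R^d$, the map $\pi$ sends the set of order distributions of independent lifetimes with quality table $\bq(\theta)$ onto $V_\theta$. In particular,
$$
\bq(\theta)\in\cI_n\quad\Longleftrightarrow\quad V_\theta\neq\varnothing.
$$
If the system has rational coefficients, then $\bq$ is rational and can be computed in time polynomial in the bit size of the system.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:sum} to the boxes $B_g$ and the paths $\Gamma_g^0$. This gives $n=O(\log N)$, together with $\rho$ and $T$. Let $\bb\mapsto\xi_\bb$ be a rational linear right inverse of the map in Lemma~\ref{lem:aux}. We choose $\delta$ below. It determines $\varepsilon$ and $\bb=\bb(\theta)$, and we put
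$$
\bq(\theta)=Q\big(T(\xi_{\bb(\theta)})\big).
$$
This is a composition of injective affine maps.

\emph{From lifetimes to solutions.} Suppose that independent lifetimes have table $\bq(\theta)$. By Lemma~\ref{lem:dict} and Proposition~\ref{prop:sum}(a), they give paths $\Gamma_g$ satisfying (\ref{eq:sum}) with $\xi=\xi_\bb$. We evaluate this equation on the forms $f_a\dd c$. The auxiliary boxes contribute nothing.

On the box of a scalar cell $R$, all the $u_l$ are constant. So the integral of $f_a\dd c$ is $0$ for $a\notin R$, and for $a\in R$ it equals
\begin{equation}\label{eq:h}
1+h_R:=\frac1{\kappa_g(2g+\frac12)}\int_{\Gamma_g}z\dd c.
\end{equation}
On the box of a matrix cell $R$, the integral is again $0$ for $a\notin R$. The other four integrals form the matrix
$$
Z_R(a_1,a_2)=\int u_1^{a_1}(1-u_1)^{1-a_1}u_2^{a_2}(1-u_2)^{1-a_2}\dd\nu,
$$
where $\nu$ is the positive measure $w\dd c$ on $\Gamma_g$. Both $u_1$ and $u_2$ are nondecreasing along $\Gamma_g$, so Chebyshev's inequality gives
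$$
\det Z_R=\int1\dd\nu\int u_1u_2\dd\nu-\int u_1\dd\nu\int u_2\dd\nu\geqslant0.
$$
By (\ref{eq:sum}) and (\ref{eq:nominal}), we have obtained a configuration with sum $\bb$. Lemmas~\ref{lem:config}(a) and \ref{lem:normal}(a) show that $(h_{R_1^1},\ldots,h_{R_r^1})/\varepsilon\in V_\theta$. By (\ref{eq:h}) and Proposition~\ref{prop:sum}(c), this point is a fixed rational affine function of the order distribution. We take this function as $\pi$.

\emph{From solutions to lifetimes.} Let $v\in V_\theta$, and take the configuration given by Lemmas~\ref{lem:normal}(b) and \ref{lem:config}(b). For each cell we move $p_g^0$ to a point $p_g$. For a scalar cell $R$, we multiply $z$ by $1+h_R$. For a matrix cell, we put $y_1=\psi_g(u_1)$ and $y_2=\psi_g(u_2)$, where
$$
u_1=\frac{1-x_{i_1}}{2-x_{i_1}},\qquad u_2=\frac{1+x_{i_2}}{2+x_{i_2}},
$$
and we multiply $z$ by
$$
\frac{(2-x_{i_1})(2+x_{i_2})}{4}\cdot\frac{\psi_g(1/2)^2}{\psi_g(u_1)\,\psi_g(u_2)}.
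$$
For $a$ in the cell, $\kappa_gf_a(p_g)$ then equals $1+h_R$ in the first case and (\ref{eq:rankone}) in the second. It is zero for all other $a$.

For $\delta\leqslant1/10$, these formulas give $u_1,u_2\in[0,1]$ and move each coordinate by $O(M\delta)$, with an absolute implied constant. Moreover, $[\Gamma_g(p)]$ is a polynomial in $p$ of degree at most $k$, with coefficients of polynomial bit size. We can therefore compute an integer $K_1\geqslant10$ of polynomial bit size such that, if $\delta\leqslant1/K_1$, each $\Gamma_g=\Gamma_g(p_g)$ is a path across $B_g$ and
$$
\sum_{\text{cells}}\big\|[\Gamma_g]-[\Gamma_g^0]\big\|\leqslant K_1\delta.
$$

Put $\sigma=\sum_{\text{cells}}([\Gamma_g]-[\Gamma_g^0])\in\cC_k$. By (\ref{eq:nominal}) we have $\sigma(f_a\dd c)=b_a$ for every $a$. By Lemmas~\ref{lem:aux} and \ref{lem:free}, we can thus solve
$$
\xi_\bb-\sigma=\sum_{\text{auxiliary}}\Lambda_{B_g}(t_g)
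$$
for the vectors $t_g$, using a fixed rational right inverse. The constraints hold, so $|b_a|\leqslant3\delta$. Hence we can compute an integer $K_2$ of polynomial bit size such that $K_2\delta$ bounds both the absolute values of the entries of the $t_g$ and $\sum\|\Lambda_{B_g}(t_g)\|$.

The numbers $\rho$, $K_1$ and $K_2$ do not depend on $\delta$, $\theta$ or $v$. We may therefore take
$$
\delta=\frac{\min(1,\rho)}{K_1+K_2}.
$$
Put $\Gamma_g=\Gamma_{B_g}(t_g)$ for the auxiliary boxes. The hypotheses of Proposition~\ref{prop:sum}(b) now hold with $\xi=\xi_\bb$. By Lemma~\ref{lem:dict}, we obtain independent lifetimes with table $\bq(\theta)$. By (\ref{eq:h}), the map $\pi$ sends their order distribution to $v$.

Finally, $2^k$, $M$ and $3^n$ are polynomial in $N$. For a rational system, every step in the construction of $\bq$ is rational arithmetic or linear algebra on data of polynomial size.
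\end{proof}

\begin{corollary}\label{cor:sections}
For every compact semialgebraic set $K\subset\R^d$, there exist $n$ and an injective affine map $\bq\colon\R^d\to\R^{3^n}$ such that $K=\bq^{-1}(\cI_n)$.
\end{corollary}

\begin{proof}
By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, we can write $K=\bigcup_i\bigcap_j\{P_{ij}\geqslant0\}$ with finitely many polynomials $P_{ij}$. Thus $\theta\in K$ if and only if
$$
\prod_i\sum_j\big(P_{ij}(\theta)-t_{ij}^2\big)^2=0
$$
for some real numbers $t_{ij}$. Since $K$ is compact, these can be chosen in a fixed bounded set. Introduce unknowns for the intermediate results to get a quadratic system. After a dilation, all the values needed lie in $[-1,1]$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Links with complexity and random utility}

The class $\exists\R$ consists of the decision problems that reduce in polynomial time to the solvability, over the reals, of a system of polynomial equations and inequalities with integer coefficients. It contains NP; see \cite{SCM} for a survey. The proof of the next lemma is a finite support argument of the kind used for order distributions in \cite{Bab}.

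\begin{lemma}\label{lem:member}
Deciding whether a table of $3^n$ rational numbers belongs to $\cI_n$ is in $\exists\R$.
\end{lemma}

\begin{proof}
Richter's theorem \cite{Ric} states that the integrals of $D$ bounded measurable functions against a probability measure are also their integrals against a probability measure with at most $D+1$ atoms. These atoms may be taken in any given set of full measure.

Given independent lifetimes, apply this to the law of each $X_i$ in turn. At each stage, preserve the $D=n2^{n-1}$ numbers $\Pr(\max_{l\in A}X_l<X_j)$ and avoid the atoms already chosen. Listing all the atoms in increasing order gives a path across $[0,1]^n$ with the original functional, made of at most $n(D+1)$ steps parallel to the axes.

So a table lies in $\cI_n$ if and only if it equals $Q([\Gamma])$ for a path across $[0,1]^n$ whose steps have nonnegative lengths and directions $1,\ldots,n$, repeated $n(D+1)$ times. With the lengths and the intermediate sums and products as unknowns, this is a system of size polynomial in that of the table.
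\end{proof}

\begin{theorem}\label{thm:etr}
Deciding whether a table of $3^n$ rational numbers, written out in full in binary, is the quality table of independent lifetimes is $\exists\R$-complete.
\end{theorem}

\begin{proof}
It is $\exists\R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all unknowns in $[1/2,2]$; see \cite{AAM}. Rescale this interval to $[-1,1]$ and apply Theorem~\ref{thm:main} with $d=0$. This is a polynomial-time reduction to our problem, and Lemma~\ref{lem:member} completes the proof.
\end{proof}

The complexity of $\cI_n$ also shows in the numbers needed to realize a table.

\begin{corollary}\label{cor:alg}
For every real algebraic number $\alpha$, there is a rational table in some $\cI_n$ such that, for all independent lifetimes with this table, $\alpha$ is a rational linear combination of the order probabilities. For every $s\geqslant2$, this occurs with $n=O(\log s)$ and an $\alpha$ of degree $2^s$.
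\end{corollary}

\begin{proof}
Describe $K=\{\alpha\}$ by the minimal polynomial of $\alpha$ and a rational isolating interval. The proof of Corollary~\ref{cor:sections} gives a rational quadratic system with $V\neq\varnothing$, on which $\alpha$ is a fixed rational multiple of $v_1$. Apply Theorem~\ref{thm:main} with $d=0$, and recall that the order probabilities sum to $1$.

For the second statement, use the equations $2v_1=1$ and $v_{j+1}^2=v_j$ for $1\leqslant j\leqslant s+1$. They force $v_{s+1}=2^{-1/2^s}$, which has degree $2^s$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] The Weibull criterion of \cite{MM} has no counterpart for independent lifetimes that can be checked in time polynomial in the size of the table, unless $\exists\R=\mathrm{P}$. Membership does not even have certificates that can be checked in polynomial time, unless $\exists\R=\mathrm{NP}$.

\item[(b)] If the $X_i$ are read as utilities, then $q_C(\{j\})$ is the probability that $j$ is chosen from the menu $C$. By the proof of Lemma~\ref{lem:dict}, these entries determine every table in the image of $Q$. All our results therefore hold for complete systems of choice probabilities. Recognizing random utility models on such data takes polynomial time by \cite{Fal}, whereas recognizing independent random utility models without ties is $\exists\R$-complete.

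\item[(c)] Only $n+1$ of the relative quality functions are needed. For $A\subseteq C$, counting the states in which all components of $A$ have failed gives
$$
\sum_{S\subseteq C\setminus A}q_C(S)=1+\sum_{j\in C\setminus A}q_{A\cup\{j\}}(\{j\}).
$$
This identity holds on the whole image of $Q$, which is the affine hull of $\cI_n$ by Lemma~\ref{lem:free}. Subtracting the identities for $C=[n]$ and $C=[n]\setminus\{j\}$ recovers $q_{A\cup\{j\}}(\{j\})$. So our results remain true for the data consisting of $q_{[n]}$ and the $n$ functions $q_{[n]\setminus\{j\}}$.

\item[(d)] We have not proved the corresponding statements for the single function $q_{[n]}$ or for the full order distribution. Our theorems also concern exact realization only, and they leave open the complexity of realizing a table within a fixed error.
\end{enumerate}
\end{remark}

\end{document}
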